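# A Short Proof of the Limit Theorem for Distributed Focused Frequentist Model Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article gives a short, self-contained proof of the limit theorem of Zhang, Chen and Xing for distributed focused model averaging in fixed-dimensional linear regression under local misspecification. One identity and one conditional variance calculation treat the one-shot estimator and both iterative estimators together. Under the original moment assumptions, and initial-value conditions no stronger than the original ones, $K$ machines with $n$ observations each are allowed whenever $\log K=o(n)$. A compactness argument then gives the limit law of the averaging estimator, whether or not the limiting weights are unique. The weights converge when their limit is unique. The mean squared error bounds are proved for estimators kept in a compact parameter space on which the focus is smooth, and they can fail without that restriction. One auxiliary error recursion, which the main theorem does not use, is shown to be false for general data-dependent initial values and is replaced by a valid one.

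*Key words and phrases:* Distributed least squares; Focused frequentist model averaging; Local asymptotic framework.

## 1. Introduction

A statistician interested in one parameter may estimate it under several models and average the results. Hjort and Claeskens (2003) and Claeskens and Hjort (2003) developed the local asymptotic theory of such focused procedures. For linear regression, Liu (2015) chose the weights by minimizing an estimated asymptotic risk and found the nonnormal limit of the resulting estimator.

When $N=Kn$ observations are spread over $K$ machines, each model must be fitted with limited communication. Standard methods are one-shot (OS) averaging (Zhang et al., 2013), the communication-efficient surrogate likelihood (CSL) method (Jordan et al., 2019), and the distributed approximate Newton (DANE) method (Shamir et al., 2014). Zhang, Chen and Xing (to appear), hereafter ZCX, combined these methods with Liu's weights to form the distributed focused frequentist model averaging (DFFMA) estimator.

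Their main result, Theorem 6, gives the limit law of this estimator and a bound on its mean squared error. Its hypothesis is verified in three separate theorems, which require $K=o(n)$ for OS and $K=o(n^4)$ for CSL and DANE. For the passage to the weights and the limit law, they refer to Liu (2015).

We prove the whole chain without using any result of ZCX or Liu. Three observations shorten it.

First, the three estimators are the same affine update with different preconditioning matrices, and these matrices depend on the covariates only. The noise terms of different machines are therefore orthogonal, and a single variance calculation covers all three methods. No higher-order expansion or bias estimate, as in Zhang et al. (2013), is needed.

Second, the local Gram matrices need only be bounded below simultaneously. They need not be uniformly close to one another, as in the deterministic bounds of Shamir et al. (2014) and Fan et al. (2023). The lower bound fails with exponentially small probability, so the single condition $\log K=o(n)$ replaces both growth conditions.

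Third, all minimizers of the limiting risk give the same limiting estimator. Compactness of the simplex can then replace an argmin theorem.

Several ingredients are known. The affine form of the CSL and DANE updates, and the second-order cancellation for DANE, appear in Shamir et al. (2014) and Fan et al. (2023). The unbiasedness of averaged least squares in a correctly specified model is familiar; see Rosenblatt and Nadler (2016) and Dobriban and Sheng (2021). Lemma 1 is an elementary fixed-dimensional form of the lower-tail phenomenon studied by Oliveira (2016). The algebra in Theorem 3 is that of Hjort and Claeskens (2003) and Liu (2015). Charkhi et al. (2016) observed that risk-minimizing weights need not be unique, and our treatment of ties is the usual argument for uniqueness of lasso fits (Tibshirani, 2013). The contribution here is the single short argument assembled from these ideas.

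Three conventions behind ZCX's Theorem 6 must be made explicit. Its hypothesis uses one Gaussian vector for all models; we read this as joint convergence, which we prove. Its notation for the limiting weights presumes a unique minimizer; we need uniqueness only for convergence of the weights themselves. Finally, the supplement of ZCX takes the parameter space to be compact; we use compactness only for mean squared errors. With these conventions we obtain every assertion of that theorem. Our comparison rests on the article of ZCX and the opening discussion of assumptions in their supplement, and we make no claim about individual steps of their supplementary proofs.

Section 2 treats the candidate estimators and Section 3 states the main theorem. Section 4 shows by example why the qualifications are needed, and Section 5 concludes. All proofs are in the Supplementary Material that follows it.

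## 2. Model framework and distributed estimation

### 2.1 The statistical model

Let
$$
y_i=h_i^{T}\theta_0+\varepsilon_i,\qquad \theta_0=(\beta_0^T,\ \delta^T/\sqrt N)^T,\qquad i=1,\dots,N .
$$
The pairs $(h_i,\varepsilon_i)$ are independent, with a common law that does not depend on $N$, and $E(\varepsilon_i\mid h_i)=0$. Heteroscedasticity is allowed. The vector $h_i$ has $p$ core and $q$ auxiliary coordinates, and $d=p+q$ is fixed. Put $Q=E(h_ih_i^T)$ and $\Omega=E(\varepsilon_i^2h_ih_i^T)$, and let $\zeta\sim\mathcal N(0,\Omega)$. We write $\|\cdot\|$ for the Euclidean and spectral norms.

There are $M$ candidate models, not necessarily nested. Model $m$ keeps the core coordinates and $q_{(m)}$ auxiliary ones. Let $S_{(m)}$ consist of the corresponding columns of $I_d$, and let $S_0$ consist of the last $q$ columns. Model $M$ is the full model, so $S_{(M)}=I_d$. Define
$$
\theta_{0(m)}=S_{(m)}^T\theta_0,\qquad Q_{(m)}=S_{(m)}^TQS_{(m)},
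$$
$$
B_{(m)}=Q_{(m)}^{-1}S_{(m)}^T,\qquad A_{(m)}=B_{(m)}Q(I_d-S_{(m)}S_{(m)}^T)S_0 .
$$
The omitted part of the parameter is described by
$$
b_{(m)}=\sqrt N(\theta_0-S_{(m)}\theta_{0(m)})=(I_d-S_{(m)}S_{(m)}^T)S_0\delta .
$$
It does not depend on $N$, and $A_{(m)}\delta=B_{(m)}Qb_{(m)}$.

### 2.2 The distributed estimators

The observations are allocated to the machines independently of their values. Machine $k$ holds an $n\times d$ design matrix $H_k$, responses $\mathbf y_k$ and errors $\boldsymbol\varepsilon_k$. Put $\hat Q_k=H_k^TH_k/n$. For a fixed model, write $S=S_{(m)}$ and
$$
G_k=S^T\hat Q_kS,\qquad s_k(\theta)=n^{-1}S^TH_k^T(\mathbf y_k-H_kS\theta).
$$
From a current value $\hat\theta^{\,0}$, each method computes
$$
\hat\theta^{+}=\hat\theta^{\,0}+\frac1K\sum_{k=1}^K W_k\,s_k(\hat\theta^{\,0}), \tag{2.1}
$$
with $W_k$ as in the table. The last column gives a rate used in Theorem 1.

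| Method | $W_k$ | $r_n$ |
|---|---|---|
| OS | $G_k^{-1}$ | $0$ |
| CSL | $G_1^{-1}$ | $n^{-1/2}$ |
| DANE | $K^{-1}\sum_jG_j^{-1}$ | $n^{-1}$ |

These are equations (2.2)–(2.4) of ZCX. For OS, the vector $\hat\theta^{\,0}+G_k^{-1}s_k(\hat\theta^{\,0})$ is the local least squares estimator, whatever $\hat\theta^{\,0}$ is. If a required inverse does not exist, any estimator in this article may be given an arbitrary measurable value.

### 2.3 Theoretical properties

We use the assumptions of ZCX.

**Assumption 1.** $\|\beta_0\|_\infty\le c_1$ and $\|\delta\|_\infty\le c_2$.

**Assumption 2.** $Q$ is positive definite.

**Assumption 3.** $E\|\varepsilon_ih_i\|^8<\infty$ and $E\|h_ih_i^T-Q\|^8<\infty$.

Assumption 2 is equivalent to their eigenvalue condition, because the full model is a candidate. Write $e=\hat\theta^{\,0}-\theta_{0(m)}$ and $\zeta_N=N^{-1/2}\sum_{i=1}^N\varepsilon_ih_i$. The letter $C$ denotes constants that do not depend on $n$, $K$ or the current value, and bounds are asserted for all large $n$.

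**Theorem 1.** *Suppose that Assumptions 1 to 3 hold, $n\to\infty$ and $\log K=o(n)$. For each method and any, possibly data-dependent, current value,*
$$
\sqrt N(\hat\theta^+-\theta_{0(m)})=A_{(m)}\delta+B_{(m)}\zeta_N+O_p(n^{-1/2})+O_p(r_n)\sqrt N\|e\|. \tag{2.2}
$$
*In particular, $\|\hat\theta^+-\theta_{0(m)}\|\le O_p(r_n)\|e\|+O_p(N^{-1/2})$. If $\sqrt N r_n\|e\|=o_p(1)$ for every model, then the updated estimators $\hat\theta_{(m)}$ satisfy*
$$
\sqrt N(\hat\theta_{(m)}-\theta_{0(m)})\xrightarrow{d}A_{(m)}\delta+B_{(m)}\zeta\quad\text{jointly in } m=1,\dots,M. \tag{2.3}
$$

This contains all the rate and distribution statements in Theorems 1 to 3 of ZCX. For OS the condition on $e$ is void, and for CSL it is their condition $\sqrt K e=o_p(1)$. For DANE it is $\sqrt{K/n}\,e=o_p(1)$, which is weaker than theirs, and their contraction factor $K^{1/4}n^{-1}$ improves to $n^{-1}$. By induction, the condition holds at every fixed step of an iteration started from OS.

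For mean squared errors, fix $c>\max(c_1,c_2)$. Let $\Theta=[-c,c]^d$ and $\Theta_{(m)}=[-c,c]^{p+q_{(m)}}$. To *clip* an estimator is to project it onto $\Theta_{(m)}$. Clipping never increases the error and does nothing to an estimator already in $\Theta_{(m)}$. A consistent estimator is left unchanged with probability tending to one, so (2.3) survives clipping.

**Theorem 2.** *Suppose that Assumptions 1 to 3 hold, $n\to\infty$, $\log K=o(n)$ and $\hat\theta^{\,0}\in\Theta_{(m)}$. Let $\rho=E\|e\|^2$, and let $\rho^+$ be the mean squared error of the clipped update. Then*

(a) *for OS, $\rho^+\le C/N$;*

(b) *for DANE, $\rho^+\le C/N+Cn^{-2}\rho$;*

(c) *for CSL, $\rho^+\le C/N+Cn^{-1}\rho^{3/4}$. If $\hat\theta^{\,0}$ is independent of the covariates, $\rho^{3/4}$ may be replaced by $\rho$.*

*Moreover, the mean squared errors $\rho_t$ of the clipped CSL iterates satisfy*
$$
\rho_t\le 2^{-t}\rho_0+C(N^{-1}+n^{-4})\qquad\text{for all } t. \tag{2.4}
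$$

Parts (a) and (b) imply the bounds of ZCX for OS and DANE in a compact parameter space. For CSL, ZCX state that
$$
\rho^+\le C(N^{-1}+n^{-1}\rho+n^{-4}). \tag{2.5}
$$
By (c), this holds for a fixed current value. By (a) and (2.4), it holds at every step from the clipped OS estimator; OS is the starting value in their simulations. It is false for general data-dependent current values (Example 3). The conclusion they draw from it, an error of order $N^{-1}+n^{-4}$ after enough iterations, follows from (2.4) for every start in $\Theta_{(m)}$.

## 3. The DFFMA inference

### 3.1 Focus estimators and fixed weights

Let $\mu_0=\mu(\theta_0)$ be the focus parameter. Throughout this section, $\mu$ is continuously differentiable near $(\beta_0^T,0^T)^T$, with gradient $\mu_\theta$ at that point. Put $\hat\mu_{(m)}=\mu(S_{(m)}\hat\theta_{(m)})$ and
$$
P_{(m)}=S_{(m)}B_{(m)},\qquad C_{(m)}=(P_{(m)}Q-I_d)S_0,\qquad \zeta_\delta=\delta+S_0^TQ^{-1}\zeta .
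$$
For $w$ in the unit simplex $\mathcal W\subset\mathbb R^M$, let $\hat\mu(w)=\sum_mw_m\hat\mu_{(m)}$.

The risk bounds use the following condition.

**Condition L.** The function $\mu$ is Lipschitz with constant $\sqrt{c_5}$ on a set containing $\theta_0$ and all possible values of the $S_{(m)}\hat\theta_{(m)}$.

It holds automatically if the estimators lie in the compact parameter space and $\mu$ is continuously differentiable on $\Theta$. It also holds for unclipped estimators and a linear focus.

**Theorem 3.** *Under Assumption 2 and (2.3), jointly in $m$,*
$$
\sqrt N(\hat\mu_{(m)}-\mu_0)\xrightarrow{d}X_m:=\mu_\theta^T(C_{(m)}\delta+P_{(m)}\zeta)=\mu_\theta^T(Q^{-1}\zeta+C_{(m)}\zeta_\delta). \tag{3.1}
$$
*Under Assumption 1 and Condition L,*
$$
E(\hat\mu_{(m)}-\mu_0)^2\le c_5\Big\{E\|\hat\theta_{(m)}-\theta_{0(m)}\|^2+\frac{(q-q_{(m)})c_2^2}{N}\Big\}. \tag{3.2}
$$

Define the vector $a$ and the positive semidefinite matrix $\Sigma$ by
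$$
a_m=\mu_\theta^TC_{(m)}\zeta_\delta,\qquad \Sigma_{ml}=\operatorname{cov}(X_m,X_l)=\mu_\theta^TP_{(m)}\Omega P_{(l)}\mu_\theta .
$$
By (3.1), for fixed $w$ the limit of $\sqrt N\{\hat\mu(w)-\mu_0\}$ is normal, with mean $\sum_mw_m\mu_\theta^TC_{(m)}\delta$ and variance $w^T\Sigma w$. This recovers Theorems 4 and 5 of ZCX.

### 3.2 Data-driven weights

Let $\hat\mu_\theta=\nabla\mu(\hat\theta_{(M)})$ and $\hat\delta=\sqrt N S_0^T\hat\theta_{(M)}$. The factor $\sqrt N$ is missing from the printed definition in ZCX, but is required by the limit they state for $\hat\delta$. Obtain $\hat P_{(m)}$ and $\hat C_{(m)}$ by replacing $Q$ with $\hat Q_1$. Let $\hat\Omega_1$ estimate $\Omega$, the usual choice being
$$
\hat\Omega_1=\frac1n\sum_{i=1}^n(y_{1,i}-h_{1,i}^T\hat\theta_{(M)})^2\,h_{1,i}h_{1,i}^T, \tag{3.3}
$$
where the sum is over the first machine. The estimated risk matrix and its limit are
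$$
\hat\Phi_{ml}=\hat\mu_\theta^T\big(\hat C_{(m)}\hat\delta\hat\delta^T\hat C_{(l)}^T+\hat P_{(m)}\hat\Omega_1\hat P_{(l)}\big)\hat\mu_\theta,\qquad \Phi^*=aa^T+\Sigma .
$$
Let $\hat w$ be any measurable minimizer of $w^T\hat\Phi w$ over $\mathcal W$. The next result is Theorem 6 of ZCX.

**Theorem 4 (main theorem).** *Suppose that Assumption 2 and (2.3) hold, and that $\hat Q_1$ and $\hat\Omega_1$ are consistent for $Q$ and $\Omega$.*

(i) *$\hat\Phi\xrightarrow{d}\Phi^*$. In particular, $w^T\hat\Phi w\xrightarrow{d}w^T\Phi^*w$ for every $w$.*

(ii) *All minimizers $w^*$ of $w^T\Phi^*w$ over $\mathcal W$ give the same value of $a^Tw^*$, and*
$$
\sqrt N\{\hat\mu(\hat w)-\mu_0\}\xrightarrow{d}\mu_\theta^TQ^{-1}\zeta+\mu_\theta^T\Big(\sum_{m=1}^Mw_m^*C_{(m)}\Big)\zeta_\delta .
$$

(iii) *If $w^*$ is almost surely unique, then $\hat w\xrightarrow{d}w^*$.*

(iv) *Under Assumption 1 and Condition L,*
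$$
E\{\hat\mu(\hat w)-\mu_0\}^2\le c_5M\max_{1\le m\le M}\Big\{E\|\hat\theta_{(m)}-\theta_{0(m)}\|^2+\frac{(q-q_{(m)})c_2^2}{N}\Big\}.
$$

Its hypotheses follow from the basic assumptions.

**Corollary 1.** *Suppose that Assumptions 1 to 3 hold, $n\to\infty$ and $\log K=o(n)$, and that $\hat\Omega_1$ is given by (3.3). Fit each model by OS, or by a CSL or DANE step with $\sqrt Nr_n\|e\|=o_p(1)$. Then (i) to (iii) hold, with or without clipping. If the estimators are clipped and $\mu$ is continuously differentiable on $\Theta$, then (iv) holds as well.*

## 4. Some examples

Assumptions 1 to 3 hold in Examples 1 to 3. In these examples $p=q=1$, $h=(x,z)^T$, $\theta_0=0$, and $x,z,\varepsilon$ are independent.

**Example 1 (Theorem 2 fails without clipping).** Let $x=e^{-1/V}$ with $V$ uniform on $(0,1)$, and let $z,\varepsilon$ be standard normal. In the model containing only $x$, the OS estimator has conditional variance $K^{-2}\sum_k(nG_k)^{-1}$ given the covariates. For $0<s<1/e$,
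$$
E(G_1^{-1})\ge s^{-2}P(x\le s)^n=s^{-2}\{\log(1/s)\}^{-n},
$$
and the right side tends to infinity as $s\to0$. The unclipped mean squared error is thus infinite for all $n$ and $K$. For $K=1$ the three methods coincide, so the example applies to each. See Mourtada (2022) and Sarkar et al. (2026) for related failures of inverse moments.

**Example 2 (Theorem 4(iv) fails without Condition L).** Let $x,z,\varepsilon$ be standard normal, $K=M=1$ and $\mu(\beta,\gamma)=\exp(\beta^4)$. For $N>3$, least squares has mean squared error $2/(N-3)$. Given the covariates, $\hat\beta$ is a nondegenerate normal variable, so $E\exp(2\hat\beta^4)=\infty$.

**Example 3 (the recursion (2.5) can fail).** Let $x$ be uniform on $\{1,\sqrt3\}$, and let $z,\varepsilon$ be uniform on $\{-1,1\}$. Take $K=n^2$, $c=4$ and the model containing only $x$. Put $R=1-G_1^{-1}K^{-1}\sum_kG_k$. Then $|R|\le2$ and $\sqrt nR\xrightarrow{d}\mathcal N(0,1/4)$.

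We may therefore choose $\tau_n\to\infty$ so slowly that $\pi_n=P(\sqrt n|R|>\tau_n)\ge1/n$ for large $n$. Use the statistic
$$
\hat\theta^{\,0}=n^{-1/2}\,1\{\sqrt n|R|>\tau_n\}
$$
as the current value, so that $\rho=\pi_n/n$. The CSL update is $R\hat\theta^{\,0}+G_1^{-1}N^{-1}\sum_ix_i\varepsilon_i$. Its absolute value is at most $2+\sqrt3<4$, so it is not clipped. Its second term is centered given the covariates. Hence
$$
\rho^+\ge\frac{\tau_n^2\pi_n}{n^2},\qquad\text{whereas}\qquad \frac1N+\frac\rho n+\frac1{n^4}\le\frac{3\pi_n}{n^2}.
$$

**Example 4 (the limiting weights need not be unique).** Let $Q=I_d$, $M\ge2$ and $\mu(\theta)=\beta_1$. Then $P_{(m)}\mu_\theta=\mu_\theta$ and $a_m=0$ for all $m$. All entries of $\Phi^*$ are equal, so every $w\in\mathcal W$ is a minimizer. Theorem 4(ii) still applies.

## 5. Concluding remarks

The distributed part of the theory reduces to one decomposition, Lemma 2 below, and the averaging part to a compactness argument. The decomposition depends on the fixed dimension, the squared loss and the condition $E(\varepsilon_i\mid h_i)=0$. For other losses the local Hessians generally depend on the responses. The orthogonality used here is then lost, and our argument does not give the same range of $K$.

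## Supplementary material

### S1. Standard tools

We use the central limit theorem and the basic facts of weak convergence: the continuous mapping, Slutsky, Prokhorov and portmanteau theorems (van der Vaart, 1998, Chapter 2). We also use two inequalities for independent, identically distributed $Y_1,\dots,Y_n$ with average $\bar Y$.

- If $|Y_i|\le B$, then $P(|\bar Y-EY_1|>t)\le2\exp\{-nt^2/(2B^2)\}$ (Hoeffding, 1963).
- If $r\ge2$ and $E|Y_1|^r<\infty$, then $E|\bar Y-EY_1|^r\le Cn^{-r/2}$ (Marcinkiewicz and Zygmund, 1937).

Put $\Delta_k=\|\hat Q_k-Q\|$ and $\eta_k=n^{-1/2}H_k^T\boldsymbol\varepsilon_k$, so that $\zeta_N=K^{-1/2}\sum_k\eta_k$. The second inequality, applied to each coordinate, and Assumption 3 give
$$
E\Delta_k^8\le Cn^{-4},\qquad E\|\eta_k\|^8\le C. \tag{S.1}
$$

### S2. Two lemmas

Both lemmas assume the conditions of Theorem 1. Let $\lambda=\lambda_{\min}(Q)$ and
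$$
\mathcal E=\{\lambda_{\min}(\hat Q_k)\ge\lambda/2\ \text{ for all } k\},\qquad |Y|_r=\{E(\|Y\|^r1_{\mathcal E})\}^{1/r}.
$$

**Lemma 1.** $P(\mathcal E^c)=o(1/N)$.

*Proof.* By dominated convergence, there is an $L$ such that $Q^L=E(h_ih_i^T1\{\|h_i\|\le L\})$ has smallest eigenvalue at least $3\lambda/4$. Let $\hat Q_k^L$ be its sample version on machine $k$. The matrix $\hat Q_k-\hat Q_k^L$ is positive semidefinite. So $\mathcal E$ holds if every entry of every $\hat Q_k^L-Q^L$ is at most $\lambda/(4d)$ in absolute value.

Hoeffding's inequality and a union bound give $P(\mathcal E^c)\le2d^2Ke^{-\kappa n}$, with $\kappa=\lambda^2/(32d^2L^4)$. Finally, $NKe^{-\kappa n}=nK^2e^{-\kappa n}\to0$. ∎

**Lemma 2.** *On $\mathcal E$,*
$$
\hat\theta^+-\theta_{0(m)}=Re+N^{-1/2}\xi,\qquad R=I-\frac1K\sum_kW_kG_k, \tag{S.2}
$$
*where*
$$
|\xi-A_{(m)}\delta-B_{(m)}\zeta_N|_2\le Cn^{-1/2}. \tag{S.3}
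$$
*For OS, $R=0$. For CSL, $|R|_8\le Cn^{-1/2}$. For DANE, $\|R\|\le CU$ on $\mathcal E$, where $U=K^{-1}\sum_k\Delta_k^2$.*

*Proof.* Write $G=Q_{(m)}$ and $b=b_{(m)}$. Since $\mathbf y_k=H_kS\theta_{0(m)}+N^{-1/2}H_kb+\boldsymbol\varepsilon_k$, we have
$$
s_k(\hat\theta^{\,0})=-G_ke+N^{-1/2}S^T(\hat Q_kb+\sqrt K\eta_k).
$$
Substitution in (2.1) gives (S.2), with $\xi=K^{-1}\sum_kW_kS^T(\hat Q_kb+\sqrt K\eta_k)$.

The columns of $S$ are orthonormal. Hence, on $\mathcal E$,
$$
\|G_k^{-1}\|\le2/\lambda,\qquad \|G_k^{-1}-G^{-1}\|=\|G_k^{-1}(G-G_k)G^{-1}\|\le2\Delta_k/\lambda^2. \tag{S.4}
$$
For all three methods, $W_k$ is a convex combination of the $G_j^{-1}$ with nonrandom coefficients. Put $D_k=(W_k-G^{-1})S^T$. By (S.1), (S.4) and Minkowski's inequality, $\|W_k\|\le2/\lambda$ on $\mathcal E$ and $|D_k|_4\le Cn^{-1/2}$. Now
$$
\xi-A_{(m)}\delta-B_{(m)}\zeta_N=\frac1K\sum_k\{W_kS^T(\hat Q_k-Q)+D_kQ\}b+\frac1{\sqrt K}\sum_kD_k\eta_k .
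$$
The first term has $|\cdot|_2\le Cn^{-1/2}$, by Minkowski's inequality.

For the second term, condition on all covariates. This fixes $\mathcal E$ and every $D_k$, while the $\eta_k$ remain independent and centered. The cross terms therefore vanish, and
$$
\Big|\frac1{\sqrt K}\sum_kD_k\eta_k\Big|_2^2=\frac1K\sum_k|D_k\eta_k|_2^2\le\max_k|D_k|_4^2\,|\eta_k|_4^2\le\frac Cn .
$$
This proves (S.3).

It remains to bound $R$, which is zero for OS. Let $\bar G$ and $\bar\Delta$ be the averages of the $G_k$ and the $\Delta_k$, so that $\|G_k-\bar G\|\le\Delta_k+\bar\Delta$. For CSL, $R=G_1^{-1}(G_1-\bar G)$, and (S.1) and (S.4) give the bound. For DANE, since $\sum_k(G_k-\bar G)=0$,
$$
R=\frac1K\sum_kG_k^{-1}(G_k-\bar G)=\frac1K\sum_k(G_k^{-1}-G^{-1})(G_k-\bar G).
$$
By (S.4), $\|R\|\le C(U+\bar\Delta^2)$, and $\bar\Delta^2\le U$. ∎

### S3. Proofs of the theorems

**Proof of Theorem 1.** By (S.1), $EU\le C/n$. Lemmas 1 and 2 and Markov's inequality thus give $\|R\|=O_p(r_n)$ and $\xi=A_{(m)}\delta+B_{(m)}\zeta_N+O_p(n^{-1/2})$. This proves (2.2). The same vector $\zeta_N$ appears for every model, and $\zeta_N\xrightarrow{d}\zeta$ by the central limit theorem. The remaining claims follow. ∎

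**Proof of Theorem 2.** The error $e$ and the error of the clipped update are bounded by a constant. Also $|\xi|_2\le C$, by (S.3) and $E\|\zeta_N\|^2=\operatorname{tr}\Omega$. Splitting on $\mathcal E$, we get
$$
\rho^+\le2|Re|_2^2+2|\xi|_2^2/N+CP(\mathcal E^c)\le2|Re|_2^2+C/N .
$$
Part (a) follows because $R=0$.

For (b), independence and (S.1) give $\operatorname{var}(U)\le C/(Kn^2)\le C/N$. Since $U^2\le2(EU)^2+2(U-EU)^2$ and $e$ is bounded,
$$
|Re|_2^2\le C(EU)^2\rho+C\operatorname{var}(U)\le Cn^{-2}\rho+C/N .
$$

For (c), Hölder's inequality and the boundedness of $e$ give
$$
|Re|_2^2\le|R|_8^2\,(E\|e\|^{8/3})^{3/4}\le Cn^{-1}\rho^{3/4}.
$$
If $e$ is independent of the covariates, then $|Re|_2^2\le|R|_2^2\,\rho\le Cn^{-1}\rho$ instead.

Finally, Young's inequality gives $Cn^{-1}\rho^{3/4}\le\rho/2+C'n^{-4}$. Thus $\rho_{t+1}\le\rho_t/2+C(N^{-1}+n^{-4})$, and (2.4) follows by iteration. ∎

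**Proof of Theorem 3.** We start from
$$
S_{(m)}\hat\theta_{(m)}-\theta_0=S_{(m)}(\hat\theta_{(m)}-\theta_{0(m)})-N^{-1/2}b_{(m)}. \tag{S.5}
$$
The two terms are orthogonal, and $\|b_{(m)}\|^2\le(q-q_{(m)})c_2^2$. Condition L now gives (3.2).

By (2.3), $\sqrt N$ times (S.5) converges, jointly in $m$, to $(P_{(m)}Q-I_d)b_{(m)}+P_{(m)}\zeta$. The matrix $P_{(m)}Q-I_d$ annihilates the range of $S_{(m)}$. That range contains $b_{(m)}-S_0\delta$, and it contains $v-S_0S_0^Tv$ for every $v$. Taking $v=Q^{-1}\zeta$, we obtain
$$
(P_{(m)}Q-I_d)b_{(m)}=C_{(m)}\delta,\qquad P_{(m)}\zeta=Q^{-1}\zeta+C_{(m)}S_0^TQ^{-1}\zeta .
$$
Both $S_{(m)}\hat\theta_{(m)}$ and $\theta_0$ tend in probability to $(\beta_0^T,0^T)^T$. The mean value theorem therefore gives
$$
\hat\mu_{(m)}-\mu_0=\{\mu_\theta+o_p(1)\}^T(S_{(m)}\hat\theta_{(m)}-\theta_0),
$$
and (3.1) follows. ∎

**Proof of Theorem 4.** Put $T_N=\sqrt N\,Q(\hat\theta_{(M)}-\theta_0)$, and let $X_N$ have coordinates $\sqrt N(\hat\mu_{(m)}-\mu_0)$. Since $A_{(M)}=0$ and $B_{(M)}=Q^{-1}$, we have $T_N\xrightarrow{d}\zeta$. Also $\hat\delta=\delta+S_0^TQ^{-1}T_N$, and all other factors in $\hat\Phi$ are consistent. By (2.3), the proof of Theorem 3 and Slutsky's theorem,
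$$
(T_N,X_N,\hat\Phi)\xrightarrow{d}(\zeta,X,\Phi^*).
$$
This proves (i).

Let $w$ and $w'$ both minimize $u^T\Phi^*u$ over $\mathcal W$, with minimum value $f$. Their midpoint $\bar w$ lies in $\mathcal W$, and $\Sigma$ is positive semidefinite. Hence
$$
f\le\bar w^T\Phi^*\bar w=f-\tfrac14(w-w')^T\Phi^*(w-w')\le f-\tfrac14\{a^T(w-w')\}^2 .
$$
Thus $a^Tw=a^Tw'$. Call this common value $g(\zeta)$.

The set
$$
\mathcal F=\{(\Phi,w):\ w\in\mathcal W,\ \ w^T\Phi w\le u^T\Phi u\ \text{ for all } u\in\mathcal W\}
$$
is closed. As $\mathcal W$ is compact, it follows that $g$ is continuous. For the same reason, the minimizer is a continuous function of $\zeta$ on the set where it is unique.

By compactness of $\mathcal W$, the sequence $(T_N,X_N,\hat\Phi,\hat w)$ is tight. Every subsequence thus has a further subsequence that converges in distribution, to $(\zeta,X,\Phi^*,w^\circ)$, say. Since $(\hat\Phi,\hat w)\in\mathcal F$, the portmanteau theorem gives $(\Phi^*,w^\circ)\in\mathcal F$ almost surely. Along this subsequence, by (3.1),
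$$
\sqrt N\{\hat\mu(\hat w)-\mu_0\}=\hat w^TX_N\xrightarrow{d}w^{\circ T}X=\mu_\theta^TQ^{-1}\zeta+g(\zeta).
$$
This limit law does not depend on the subsequence, which proves (ii). If the minimizer is almost surely unique, then $w^\circ=w^*$ almost surely for every such subsequence, which proves (iii).

For (iv), convexity gives $\{\hat\mu(\hat w)-\mu_0\}^2\le\sum_m(\hat\mu_{(m)}-\mu_0)^2$. Take expectations and apply (3.2). ∎

**Proof of Corollary 1.** Theorem 1 gives (2.3), with or without clipping, and (S.1) gives $\hat Q_1\xrightarrow{p}Q$. Put $v=\hat\theta_{(M)}-\theta_0=o_p(1)$. With sums over the first machine,
$$
\Big\|\hat\Omega_1-\frac1n\sum_i\varepsilon_i^2h_ih_i^T\Big\|\le\frac{2\|v\|}n\sum_i|\varepsilon_i|\,\|h_i\|^3+\frac{\|v\|^2}n\sum_i\|h_i\|^4 .
$$
The summands on the right have finite means, by Assumption 3 and the Cauchy–Schwarz inequality. The right side is therefore $o_p(1)$, and the law of large numbers gives $\hat\Omega_1\xrightarrow{p}\Omega$. For clipped estimators, Condition L holds with $c_5=\max_\Theta\|\nabla\mu\|^2$, because $\Theta$ is compact and convex. Theorem 4 now applies. ∎

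## References

Charkhi, A., Claeskens, G. and Hansen, B. E. (2016). Minimum mean squared error model averaging in likelihood models. *Statistica Sinica*, 26:809–840.

Claeskens, G. and Hjort, N. L. (2003). The focused information criterion. *Journal of the American Statistical Association*, 98:900–916.

Dobriban, E. and Sheng, Y. (2021). Distributed linear regression by averaging. *The Annals of Statistics*, 49:918–943.

Fan, J., Guo, Y. and Wang, K. (2023). Communication-efficient accurate statistical estimation. *Journal of the American Statistical Association*, 118:1000–1010.

Hjort, N. L. and Claeskens, G. (2003). Frequentist model average estimators. *Journal of the American Statistical Association*, 98:879–899.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

Jordan, M. I., Lee, J. D. and Yang, Y. (2019). Communication-efficient distributed statistical inference. *Journal of the American Statistical Association*, 114:668–681.

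Liu, C.-A. (2015). Distribution theory of the least squares averaging estimator. *Journal of Econometrics*, 186:142–159.

Marcinkiewicz, J. and Zygmund, A. (1937). Sur les fonctions indépendantes. *Fundamenta Mathematicae*, 29:60–90.

Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *The Annals of Statistics*, 50:2157–2178.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, 166:1175–1194.

Rosenblatt, J. D. and Nadler, B. (2016). On the optimality of averaging in distributed statistical learning. *Information and Inference*, 5:379–404.

Sarkar, P., Khare, K. and Srivastava, S. (2026). Moment bounds for condition numbers and singular values of high-dimensional Gaussian random matrices: Applications and limitations. arXiv:2602.21487.

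Shamir, O., Srebro, N. and Zhang, T. (2014). Communication-efficient distributed optimization using an approximate Newton-type method. In *Proceedings of the 31st International Conference on Machine Learning*, pages 1000–1008.

Tibshirani, R. J. (2013). The lasso problem and uniqueness. *Electronic Journal of Statistics*, 7:1456–1490.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Zhang, Y., Chen, X. and Xing, Y. (to appear). Distributed focused information criterion and focused frequentist model averaging for massive data. *Statistica Sinica*. doi:10.5705/ss.202025.0060.

Zhang, Y., Duchi, J. C. and Wainwright, M. J. (2013). Communication-efficient algorithms for statistical optimization. *Journal of Machine Learning Research*, 14:3321–3363.
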